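# When do reinforced random tessellations overfit? Consistency and inconsistency in Bayesian binary regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The reinforced tessellation prior represents a binary regression function as a Dirichlet process average of randomly colored Poisson-hyperplane tessellations. We ask whether the posterior can explain random responses by cutting a single tessellation into very small cells. The covariates are independent, with a density on $[0,1]^d$ that is bounded above and away from zero. For $d=1$ the posterior is $L^1$ consistent at every measurable regression function. For $d\ge2$ it is consistent whenever the index of resolvability of the true function is $o(\tau_n)$, where $\tau_n=n^{2/(d+1)}(\log n)^{d/(d+1)}$, and this condition cannot be relaxed to $O(\tau_n)$. The counterexamples are discontinuous, bounded away from $0$ and $1$, and constant outside an arbitrarily thin slab. They belong to the Kullback–Leibler support of the prior. Almost surely, the posterior concentrates on functions that stay away from the true constant at every point.

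## 1 Introduction

Let $Y_1,Y_2,\dots$ be binary responses with $P(Y_i=1\mid X_i)=f(X_i)$. Trippa (2008, Chapter 2) and Trippa and Muliere (2009) construct a prior for $f$ from a Pólya sequence of black and white tessellations. The $i$-th response is the color of the $i$-th tessellation at $X_i$. The thesis gives no asymptotic result for this model, and we know of none elsewhere.

The model has two ways of describing a region where the responses look like coin tosses. It can average several tessellations that have different colors there. It can also cut one tessellation so finely that every observation has its own cell, and let the random colors act as the coin. The first description is correct, while the second claims that the responses are essentially determined by the covariates. We ask whether the posterior ever prefers the second.

Overfitting in Bayesian binary regression was studied by Diaconis and Freedman (1993). Their hierarchical dyadic priors can be inconsistent, but only when the true function is one particular constant. Coram and Lalley (2006) proved that uniform mixtures of step functions on the unit interval are consistent at every measurable function other than the constant $1/2$. In density estimation, Barron, Schervish and Wasserman (1999) built a prior to show that Kullback–Leibler support does not imply strong consistency.

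For reinforced tessellations the answer depends on the dimension, and the failure has a different cause. Fine cutting is cheap when $d\ge2$, because $m$ hyperplanes can produce about $m^d$ cells. Har-Peled and Jones (2020) showed that about $n^{2/(d+1)}$ hyperplanes separate $n$ random points. On the other hand, the atoms of a Dirichlet process are independent, so a complicated feature of large amplitude must be paid for again in every heavy atom. If such a feature is present anywhere, the posterior may keep one heavy atom only and use it to imitate the noise elsewhere. We determine the order of complexity at which this can begin to happen.

Section 2 describes the model and bounds its prior mass. Section 3 gives the condition for consistency, and Section 4 shows that its order is the best possible. Section 5 contains a modification of the prior that is always consistent, and some open questions. Proofs are collected in the Appendix.

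## 2 Reinforced Poisson-hyperplane tessellations

Write hyperplanes as $\{x:\langle x,v\rangle=z\}$, with $v\in S^{d-1}$ and $z\ge0$. Take a Poisson process of hyperplanes whose intensity is $\lambda>0$ times the product of the uniform distribution of $v$ and Lebesgue measure in $z$. Color its cells independently, with color $1$ having probability $\mu\in(0,1)$ and color $0$ otherwise. Let $\xi(x)$ be the color at $x$.

By Sethuraman (1994), the random regression function with precision $M>0$ is

$$f=\sum_{k\ge1}w_k\xi_k,\qquad w_k=U_k\prod_{l<k}(1-U_l).\tag{2.1}$$

The $\xi_k$ are copies of $\xi$, the $U_k$ are $\mathrm{Beta}(1,M)$, and all are independent. We denote their joint law by $\Pi$, and the posterior given $n$ observations by $\Pi_n$.

Throughout, the $X_i$ are independent with a law $G$ whose density on $[0,1]^d$ is bounded above and away from zero. The true regression function is a measurable $f_0:[0,1]^d\to[0,1]$. Norms are those of $L^p(G)$. The posterior is *consistent at $f_0$* if, for every $\varepsilon>0$,

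$$\Pi_n(\|f-f_0\|_1>\varepsilon)\to0\quad\text{in probability.}$$

Let $\mathrm{KL}(f_0,f)$ be the $G$-average of the Kullback–Leibler divergence of $\mathrm{Bernoulli}(f_0(x))$ from $\mathrm{Bernoulli}(f(x))$. We measure the complexity of $f_0$ by the index of resolvability (Barron, 1998),

$$R_n(f_0)=\inf_{u>0}\big\{nu-\log\Pi(\mathrm{KL}(f_0,f)\le u)\big\}.$$

**Proposition 2.1. Prior mass.** *Consider $H\le n$ hyperplanes that meet the unit cube and divide it into $B$ cells. Let $\chi_1,\dots,\chi_J$, with $J\le n$, be $\{0,1\}$-valued functions that are constant on these cells. For a probability vector $(p_1,\dots,p_J)$ and $2/n\le\delta<1/2$, put $g=\delta+(1-2\delta)\sum_kp_k\chi_k$. Then*

$$R_n(f_0)\le C\big\{\delta^{-1}n\|g-f_0\|_2^2+JB+J(H+1)\log n\big\},$$

*where $C$ depends only on $d,M,\lambda,\mu$ and $G$. In particular $R_n(f_0)=o(n)$ for every $f_0$.*

The last assertion means that every $f_0$ is in the Kullback–Leibler support of the prior. It also controls the predictive estimates $\hat f_i=\int f\,d\Pi_i$. Let $Z_n$ be the ratio of the marginal likelihood to the true likelihood. The chain rule and Jensen's inequality give the standard bound

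$$\sum_{i=0}^{n-1}E\,\mathrm{KL}(f_0,\hat f_i)=E(-\log Z_n)\le R_n(f_0).\tag{2.2}$$

Thus the predictions are always consistent on average. Our question concerns the posterior distribution of $f$ itself.

## 3 Consistency

Let $\mathbb B$ be the ball of radius $\sqrt d+1$ about the origin. The number $H_k$ of hyperplanes of the $k$-th tessellation that meet $\mathbb B$ is Poisson with mean $\Lambda=\lambda(\sqrt d+1)$. The roughness of $f$ is controlled by

$$V=\sum_kw_kH_k.$$

A tessellation with $m$ hyperplanes can have an exponential number of colorings in $m^d$, so counting the functions with $V\le m$ is wasteful. We use instead a single test based on pairs of nearby observations, in the spirit of the coincidence tests of Paninski (2008).

**Proposition 3.1. A test based on pairs.** *Fix $f_0$ and $\varepsilon>0$. Let $m_n^d\ge n$ and $n^2m_n^{-d}\to\infty$. There are tests $\phi_n$ and $c>0$ such that, for large $n$,*

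$$E_{f_0}\phi_n\le e^{-cn^2/m_n^d},\qquad E_f(1-\phi_n)\le e^{-cn^2/m_n^d}$$

*for every realization of (2.1) with $V\le m_n$ and $\|f-f_0\|_1>\varepsilon$.*

The prior probability of $\{V>m\}$ is at most $e^{\Lambda m-m\log m}$. For $d\ge2$ this bound and the errors of the test are balanced by

$$m_n=\Big(\frac{n^2}{\log n}\Big)^{1/(d+1)},\qquad \tau_n=m_n\log n=\frac{n^2}{m_n^d}=n^{\frac2{d+1}}(\log n)^{\frac d{d+1}}.\tag{3.1}$$

For $d=1$ we put $m_n=\tau_n=n$.

**Theorem 3.1. Consistency.** *If $R_n(f_0)=o(\tau_n)$, the posterior is consistent at $f_0$.*

**Corollary 3.1.** *The posterior is consistent in each of the following cases.*

1. *$d=1$ and $f_0$ is any measurable function.*
2. *$d=2$, $f_0$ is bounded away from $0$ and $1$, and $f_0$ has bounded variation or is Hölder continuous of order $1/2$.*
3. *$d$ is arbitrary and $f_0$ is constant on the cells of a finite hyperplane arrangement.*

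The logarithm in (3.1) is needed for the second case, where we obtain $R_n=O(n^{2/3}(\log n)^{1/3})$ against $\tau_n=n^{2/3}(\log n)^{2/3}$.

## 4 Inconsistency

For $d\ge2$ the order $\tau_n$ in Theorem 3.1 is exact, including the power of the logarithm.

**Theorem 4.1. A single tessellation prevails.** *Let $d\ge2$ and $0<\omega<1$. Let $\delta,\varepsilon,\theta$ satisfy*

$$0<2\delta<\varepsilon\le\tfrac13,\qquad(1-2\delta)\mu<\theta<(1-2\delta)\mu+2\delta.$$

*There are $a\in(1-\omega,1)$ and a function $f_0$, equal to $\theta$ on $L=\{x_1<a\}$ and with values in $\{\delta,1-\delta\}$ elsewhere, such that:*

1. *$R_n(f_0)=O(\tau_n)$;*
2. *almost surely, for all large $n$,*
$$\Pi_n\big(\max_kw_k\le1-\varepsilon\big)\le e^{-\tau_n}.$$

*In particular, with posterior probability tending to one, $f$ takes no value in $[\varepsilon,1-\varepsilon]$. If $\varepsilon<\theta<1-\varepsilon$, the posterior is inconsistent at $f_0$.*

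For every $\mu$ one can take $\theta=\mu$ and $\varepsilon$ arbitrarily small. The posterior then holds that the responses are almost deterministic everywhere, although they are coin tosses on nearly the whole cube.

The constant $\theta$ need not be the prior mean. If $\mu=1/2$, as in the simulation example of Trippa (2008), every $\theta\in(1/3,2/3)$ gives a counterexample: take $|\theta-1/2|<\delta<1/6$ and $\varepsilon=1/3$. By Corollary 3.1 the posterior is consistent at the constant function $\theta$. Changing that function in a thin slab therefore destroys the inference outside the slab.

The construction rests on two facts. The first is that a slab can be cut finely without disturbing the rest of the cube.

**Proposition 4.1. Cutting a slab.** *Let $d\ge2$, let $S=[a,a+t]\times[0,1]^{d-1}$, and let $\ell$ be a positive integer. There is a family of at most $C_0\ell$ hyperplanes, including $\{x_1=a\}$ and $\{x_1=a+t\}$, with the following properties. The constant $C_0$ depends only on $d$.*

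1. *Each hyperplane meets $\mathbb R\times[0,1]^{d-1}$ only within $S$.*
2. *The family divides $S$ into at most $C_0\ell^d$ cells, each of volume at most $t\ell^{-d}$.*
3. *At least $\ell^d/2$ of these cells have volume at least $t\ell^{-d}/(2C_0)$.*

The second fact is that the prior is exponentially unlikely to reproduce a random pattern without a dominant atom. It uses only that the atoms are independent and identically distributed.

**Proposition 4.2. The cost of a second copy.** *Let $0<2\delta<\varepsilon\le1/3$. There are an integer $s$ and $\kappa>0$, depending only on $\delta,\varepsilon,\mu$, with the following property.*

*Fix covariates $x_{bi}$, for $1\le b\le B$ and $1\le i\le s$. Under $\bar P$, let $\sigma_1,\dots,\sigma_B$ be independent $\mathrm{Bernoulli}(\mu)$ variables, and let each response $Y_{bi}$ differ from $\sigma_b$ independently with probability $\delta$. Under $Q$, draw $f$ from the prior and generate the responses from $f$. Then there is a set $\mathcal A$ of response vectors such that*

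$$\bar P(Y\notin\mathcal A)\le2e^{-2\kappa^2B},\qquad Q\big(Y\in\mathcal A,\ \max_kw_k\le1-\varepsilon\big)\le2e^{-3\kappa^2B}.$$

We can now describe the counterexample. Take large constants $r$ and $A$, and put

$$\ell_j=\big\lceil(A\tau_{2^j})^{1/d}\big\rceil,\qquad t_j=r\,\ell_j^d\,2^{-j}.\tag{4.1}$$

Since $t_{j+1}/t_j\to2^{-(d-1)/(d+1)}<1$, we can choose $j_0$ with $\sum_{j\ge j_0}t_j<\omega$. Let $a=1-\sum_{j\ge j_0}t_j$. Fill the part of the cube between $x_1=a$ and $x_1=1$ with consecutive slabs $S_j$ of widths $t_j$, for $j\ge j_0$.

Cut $S_j$ by Proposition 4.1 with $\ell=\ell_j$. Give all the resulting cells independent $\mathrm{Bernoulli}(\mu)$ colors, denoted collectively by $\sigma$. Define $f_\sigma$ to be $\theta$ on $L$, $\delta$ on the cells of color $0$, and $1-\delta$ on the cells of color $1$. We prove that $f_0=f_\sigma$ satisfies Theorem 4.1 for almost every $\sigma$.

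## 5 Final remarks

The inconsistency depends on the Poisson tail of the number of hyperplanes. A lighter tail removes it and leaves the Beta marginal distributions of $f(x)$ unchanged.

**Proposition 5.1. Lighter tails.** *Give the number $H$ of hyperplanes meeting $\mathbb B$ a law that charges every nonnegative integer and satisfies $Ee^{cH^d}<\infty$ for some $c>0$. Keep their conditional distribution given $H$ unchanged. Then, in every dimension, the posterior is consistent at every measurable $f_0$.*

Theorem 4.1 shows that no weaker growth condition on $R_n$ guarantees consistency. It does not say that every function with a large index is a counterexample. Our examples use discontinuities of fixed height at arbitrarily fine scales, and we do not know whether the original prior can be inconsistent at a continuous function when $d\ge2$. We also have no estimate of the sample size at which the effect becomes visible.

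## Appendix

The constants $c,C>0$ may change from line to line and never depend on $n$. Put $\mu_*=\min(\mu,1-\mu)$.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so Chernoff bounds apply to the number of cells, in a given collection, that contain at least $s$ covariates (Dubhashi and Ranjan, 1998). We use them in the following form, which also holds for binomial variables. If the mean is $\nu$, the probability of a value below $2\nu/3$ is at most $e^{-\nu/18}$. If the mean is at most $\nu$, the probability of a value above $2\nu$ is at most $e^{-\nu/3}$.

### Two prior estimates

Let $\mathcal H$ be a family of $H\le n$ hyperplanes meeting the cube. A point of the cube is *safe* if its distance from every member of $\mathcal H$ exceeds $(\sqrt d+1)n^{-5}$. The unsafe points have $G$-measure at most $Cn^{-4}$.

A tessellation *copies* $\mathcal H$ if exactly $H$ of its hyperplanes meet $\mathbb B$, and these can be matched with the members of $\mathcal H$ so that both parameters $v$ and $z$ differ by at most $n^{-5}$. Two safe points then share a cell of the tessellation if and only if they share a cell of $\mathcal H$. Each of the $H$ parameter neighborhoods has intensity at least $cn^{-5d}$. Hence, for $n\ge2$,

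$$\Pi(\xi_k\text{ copies }\mathcal H)\ge\frac{e^{-\Lambda}(cn^{-5d})^H}{H!}\ge e^{-C(H+1)\log n}.\tag{A.1}$$

This event does not involve the colors.

Next let $p$ be a probability vector supported on $\{1,\dots,J\}$, where $J\le n+2$. Write $p_k=u_k\prod_{l<k}(1-u_l)$ with $u_J=1$. Coupling the two stick-breaking schemes gives

$$\sum_k|w_k-p_k|\le2\sum_{k\le J}|U_k-u_k|.$$

Each event $\{|U_k-u_k|\le1/(2nJ)\}$ has probability at least $c(nJ)^{-\max(1,M)}$. Therefore

$$\Pi\Big(\sum_k|w_k-p_k|\le1/n\Big)\ge e^{-CJ\log n}.\tag{A.2}$$

### Proof of Proposition 2.1

Consider the following event.

- On the cube, $\xi_1\equiv1$ and $\xi_2\equiv0$.
- For $k\le J$, the tessellation $\xi_{k+2}$ copies the arrangement and agrees with $\chi_k$ at safe points.
- The weights are within $\ell^1$-distance $1/n$ of $(\delta,\delta,(1-2\delta)p_1,\dots,(1-2\delta)p_J,0,\dots)$.

Prescribing the colors of one atom has conditional probability at least $\mu_*^B$. By (A.1) and (A.2), the event has probability at least $\exp\{-CJB-CJ(H+1)\log n\}$.

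On this event $\delta/2\le f\le1-\delta/2$ everywhere, and $|f-g|\le1/n$ at safe points. Thus

$$\mathrm{KL}(f_0,f)\le\int\frac{(f-f_0)^2}{f(1-f)}\,dG\le\frac8\delta\Big(\|g-f_0\|_2^2+\frac C{n^2}\Big).$$

Since $n\delta\ge2$, the stated bound follows.

For the last assertion, fix $\delta$. Choose a $[0,1]$-valued step function $g'$ on a finite grid with $\|g'-f_0\|_2\le\delta$. It is a finite convex combination of indicators of its upper level sets and constants. With $g=\delta+(1-2\delta)g'$ we have $\|g-f_0\|_2\le2\delta$, so $\limsup R_n/n\le4C\delta$. Now let $\delta\to0$. □

### Proof of Proposition 3.1

Divide the cube into subcubes of side $1/N$, where $N=\lceil Dm_n\rceil$ and $D\ge1$ is a constant. A bar denotes the $G$-average over each subcube.

The subcubes met by one hyperplane have total measure at most $C/N$. If $V\le m_n$, it follows that

$$\|f-\bar f\|_1\le\sum_kw_k\|\xi_k-\bar\xi_k\|_1\le CV/N\le C/D.$$

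Choose $D$ so that this is at most $\varepsilon/4$. Also $\|f_0-\bar f_0\|_1\le\varepsilon/4$ for large $n$, because averaging is a contraction and continuous functions are dense.

Put $\Delta=f-f_0$. Under the stated alternatives, $\|\bar\Delta\|_1\ge\varepsilon/2$. Since $|\Delta|\le1$, the subcubes $I$ with $|\bar\Delta_I|\ge\varepsilon/4$ have total measure at least $\varepsilon/4$. There are therefore at least $cN^d$ of them.

Let $\mathcal I$ be the set of subcubes that contain at least two covariates. For $I\in\mathcal I$, let $i(I)$ and $i'(I)$ be the first two indices of covariates in $I$. Define

$$T=\sum_{I\in\mathcal I}\big(Y_{i(I)}-f_0(X_{i(I)})\big)\big(Y_{i'(I)}-f_0(X_{i'(I)})\big).$$

Condition on the subcube occupied by each covariate. The summands are then independent and lie in $[-1,1]$. Their means are $0$ under $f_0$ and $\bar\Delta_I^2$ under $f$.

Put $\nu=n^2N^{-d}$. Since $N^d\ge n$, each subcube belongs to $\mathcal I$ with probability between $c(nN^{-d})^2$ and $C(nN^{-d})^2$. By the Chernoff bounds, $|\mathcal I|\le C\nu$ except with probability $e^{-c\nu}$. Likewise, for each alternative $f$,

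$$\sum_{I\in\mathcal I}\bar\Delta_I^2\ge c'\nu$$

except with probability $e^{-c\nu}$. The constants do not depend on $f$.

Take $\phi_n=1\{T>c'\nu/2\}$. Hoeffding's inequality bounds both errors by $Ce^{-c\nu}$. As $\nu$ has the order of $n^2m_n^{-d}$, the result follows. □

### Proof of Theorem 3.1

By convexity,

$$Ee^{tV}\le E\sum_kw_ke^{tH_k}=\exp\{\Lambda(e^t-1)\}.$$

Taking $t=\log m_n$ gives $\Pi(V>m_n)\le e^{\Lambda m_n-m_n\log m_n}\le e^{-c\tau_n}$ for large $n$.

We now use the testing argument of Schwartz (1965). Write $\Pi_n(\|f-f_0\|_1>\varepsilon)=Z_n'/Z_n$, where $Z_n'$ is the integral of the likelihood ratio over $\{\|f-f_0\|_1>\varepsilon\}$. Proposition 3.1 gives $E\phi_n\to0$ and, for some $c_1>0$ and large $n$,

$$E[(1-\phi_n)Z_n']\le e^{-c_1\tau_n}.$$

Moreover $E(\log Z_n)^+\le EZ_n\le1$, so (2.2) gives $E(-\log Z_n)^+\le R_n+1$. Hence

$$P(Z_n<e^{-c_1\tau_n/2})\le\frac{2(R_n+1)}{c_1\tau_n}\to0.$$

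Markov's inequality applied to $(1-\phi_n)Z_n'$ completes the proof. □

### Proof of Corollary 3.1

The first case follows from $R_n=o(n)$. In the third case, apply Proposition 2.1 with $\delta=2/n$ and $g=\delta+(1-2\delta)f_0$. This gives $R_n=O(\log n)$.

In the second case, write $f_0=\delta+(1-2\delta)f_1$, with $\delta>0$ fixed and $0\le f_1\le1$. Replace $f_1$ by its Lebesgue averages on squares of side $1/N$. The squared $L^2$ error is at most $C/N$. For Hölder functions this is immediate. For functions of bounded variation it follows from the $L^1$ Poincaré inequality on each square and the bound $0\le f_1\le1$.

Keep the first $\lceil\log_2n\rceil$ binary digits of these averages, and give the remaining weight to the zero function. Proposition 2.1 yields

$$R_n\le C\big(n/N+N^2\log n+N\log^2n\big).$$

With $N=\lceil(n/\log n)^{1/3}\rceil$ this is $O(n^{2/3}(\log n)^{1/3})=o(\tau_n)$. □

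### Proof of Proposition 4.1

By an affine change of $x_1$ we may take $S=[0,1]^d$. We cut the half $\{x_1\le1/2\}$ and treat the other half by reflection.

Let $I\ge2$ be the least integer with $2^{-I}\le\ell^{-d}$. For each $u\in\{2^{-2},\dots,2^{-I}\}$, put $q=\lceil\ell u^{1/d}\rceil$ and

$$y_1=x_1/u,\qquad y_i=x_1/u-x_i\quad(2\le i\le d).$$

Include the hyperplanes $\{y_i=z\}$ for $1\le i\le d$ and $z\in\{0,1/q,\dots,2\}$. When $(x_2,\dots,x_d)\in[0,1]^{d-1}$, their points satisfy $0\le x_1\le3u<1$. This proves the first property.

The family includes the faces of the layer $\{u\le x_1\le2u\}$, and in that layer $y\in[0,2]^d$. The map $x\mapsto y$ has Jacobian $1/u$ in absolute value. Hence every cell of the layer has volume at most $uq^{-d}\le\ell^{-d}$. The remaining layer $\{x_1\le2^{-I}\}$ has volume at most $\ell^{-d}$ as well.

The number of hyperplanes is at most

$$2\sum_ud\,(2\ell u^{1/d}+3)\le C(\ell+I)\le C\ell.$$

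An arrangement of $H$ hyperplanes has at most $\sum_{i\le d}\binom Hi$ cells, which proves the second property.

Finally, the cells of volume below $\ell^{-d}/(2C_0)$ cover at most half of $S$. At least $\ell^d/2$ other cells are needed to cover the rest. □

### Proof of Proposition 4.2

Choose $\zeta>0$ with $\delta+2\zeta<\varepsilon/2$, and put

$$\beta=\frac12-\frac{\delta+2\zeta}{\varepsilon},\qquad\kappa=\frac{\mu_*\beta}2\le\frac18.$$

Let $h$ be the binary entropy function, with natural logarithms. Choose $\eta\in(0,1/4)$ so small that

$$2\kappa(1-2\eta)-\eta\ge\kappa,\qquad h(2\eta)\le\kappa^2.$$

Finally choose $s$ so that $2(2e^{-2s\zeta^2})^\eta\le e^{-1}$.

For a function $g$, let $\bar g_b$ be its average over $x_{b1},\dots,x_{bs}$, and define $\bar Y_b$ similarly. Let $\mathcal D$ be the event that, for more than $\eta B$ indices $b$, the average $\bar Y_b$ differs from its conditional mean by more than $\zeta$. The conditioning is on $\sigma$ under $\bar P$ and on $f$ under $Q$. Hoeffding's inequality and a union bound show that, under either law, $\mathcal D$ has probability at most

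$$2^B(2e^{-2s\zeta^2})^{\eta B}\le e^{-B}.$$

*The set $\mathcal A$.* Define

$$\Gamma(g,\sigma)=\sum_b(\sigma_b-\mu)\big(\bar g_b-\tfrac12\big),\qquad\psi(\sigma)=E_\xi\,e^{8\kappa\Gamma(\xi,\sigma)}.$$

For fixed $\xi$, the terms of $\Gamma$ are independent and centered under $\bar P$, and each ranges over an interval of length at most $1/2$. Hoeffding's lemma gives $\bar E\psi(\sigma)\le e^{2\kappa^2B}$. Consequently the deterministic set

$$\mathcal T=\{\sigma:\psi(\sigma)\le e^{4\kappa^2B}\}$$

satisfies $\bar P(\sigma\notin\mathcal T)\le e^{-2\kappa^2B}$.

Let $\mathcal A$ consist of the vectors $y$ for which some $\sigma\in\mathcal T$ satisfies $|\bar y_b-\sigma_b|\le\delta+\zeta$ for all but at most $\eta B$ indices. Then

$$\bar P(Y\notin\mathcal A)\le e^{-B}+e^{-2\kappa^2B}\le2e^{-2\kappa^2B}.$$

*The bound under $Q$.* Condition on weights with $\max_kw_k\le1-\varepsilon$. Some set of atoms has total weight $W\in[\varepsilon,1-\varepsilon]$. Indeed, if one weight is at least $\varepsilon$, take that atom. Otherwise take the first partial sum that reaches $\varepsilon$, which is below $2\varepsilon\le1-\varepsilon$. Thus

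$$f=Wg+(1-W)g',$$

where $g$ and $g'$ are convex combinations of disjoint sets of atoms. They are independent given the weights.

Suppose that $Y\in\mathcal A$ and that $\mathcal D$ does not occur. Then some $\sigma\in\mathcal T$ satisfies $|\bar f_b-\sigma_b|\le\delta+2\zeta$ for all but at most $2\eta B$ indices. Because $\sigma_b\in\{0,1\}$,

$$|\bar f_b-\sigma_b|=W|\bar g_b-\sigma_b|+(1-W)|\bar g'_b-\sigma_b|.$$

At each of those indices, both $\bar g_b$ and $\bar g'_b$ are therefore within $\frac12-\beta$ of $\sigma_b$. This has two consequences.

First, $\sigma$ lies within Hamming distance $2\eta B$ of the vector $(1\{\bar g'_b>1/2\})_b$. Given $g'$, there are at most $e^{h(2\eta)B}\le e^{\kappa^2B}$ such vectors.

Second, each of those indices contributes at least $\mu_*\beta=2\kappa$ to $\Gamma(g,\sigma)$, and every other index contributes at least $-1/2$. Hence $\Gamma(g,\sigma)\ge\kappa B$.

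Now $\Gamma$ is affine in its first argument. For each $\sigma\in\mathcal T$, convexity of the exponential and Markov's inequality give

$$Q\big(\Gamma(g,\sigma)\ge\kappa B\mid w,g'\big)\le e^{-8\kappa^2B}\psi(\sigma)\le e^{-4\kappa^2B}.$$

Sum over the possible $\sigma$, integrate, and add the probability of $\mathcal D$. The total is at most $e^{-3\kappa^2B}+e^{-B}\le2e^{-3\kappa^2B}$. □

### Proof of Theorem 4.1

Take $s$ and $\kappa$ from Proposition 4.2, and use the construction (4.1). In this proof $c$, $C$ and $C_1$ do not depend on $r$, $A$ or $j_0$. The $O$ and $o$ terms, and the meaning of "large $n$", may depend on them. Let $j$ be defined by $2^j\le n<2^{j+1}$.

*Step 1: the index of resolvability.* Let $g$ agree with $f_\sigma$ on $L\cup S_{j_0}\cup\dots\cup S_j$ and equal $\delta$ on the later slabs. The numbers $\ell_i$ grow geometrically and the $t_i$ decrease geometrically. Hence $g$ is constant on the cells of $O(\ell_j)$ hyperplanes, there are $O(\ell_j^d)=O(\tau_n)$ such cells, and

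$$n\|g-f_\sigma\|_2^2=O(nt_j)=O(\tau_n).$$

The function $g$ takes at most three fixed values in $(0,1)$. Proposition 2.1 therefore applies with $J\le4$ and a fixed margin from $0$ and $1$. Since $\ell_j\log n=o(\tau_n)$, we obtain $R_n(f_\sigma)=O(\tau_n)$ for every $\sigma$.

In the remaining steps $\sigma$ is random. Given the covariates, let $\bar p(y)$ be the probability of the response vector $y$ after $\sigma$ has been integrated out. Let $q(y)$ be its prior predictive probability under $\Pi$. Let $q_\varepsilon(y)$ be the part of $q(y)$ contributed by $\{\max_kw_k\le1-\varepsilon\}$. The posterior probability to be bounded is $q_\varepsilon(Y)/q(Y)$.

*Step 2: a lower bound for $q$.* Put $j^*=\lceil3j/2\rceil$. Let $\mathcal H_n$ consist of the hyperplanes defining the cells of $S_{j_0},\dots,S_{j^*}$, together with those given by Proposition 4.1 for the closure of $L$ with $\ell=\lceil m_n\rceil$. By the first property in that proposition, the hyperplanes of one slab do not cut any other slab. Since $d\ge2$,

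$$\ell_{j^*}=n^{\frac3{d(d+1)}+o(1)}=o(m_n),$$

so $|\mathcal H_n|\le Cm_n$ for large $n$. All the covariates are safe for $\mathcal H_n$, except with probability $Cn^{-3}$.

Call a covariate *exceptional* if it lies beyond $S_{j^*}$, or if it lies in $L$ and shares its cell with another covariate. The number of the first kind is binomial, with mean $O(nt_{j^*})=o(\tau_n)$.

For the second kind, every cell of $L$ has measure at most $Cm_n^{-d}$. Given its predecessors, a covariate therefore falls in an occupied cell of $L$ with probability at most $Cnm_n^{-d}$. The number of such arrivals is stochastically dominated by a binomial variable with mean $Cn^2m_n^{-d}=C\tau_n$. The number of exceptional covariates in $L$ is at most twice the number of such arrivals.

Consequently the total number $N$ of exceptional covariates is at most $C\tau_n$, except with probability $Ce^{-c\tau_n}$.

Put $\gamma=\theta-(1-2\delta)\mu\in(0,2\delta)$. Let $\mathcal E$ be the prior event on which the following hold.

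- The tessellation $\xi_1$ copies $\mathcal H_n$. Its colors are unrestricted.
- On the cube, $\xi_2\equiv1$ and $\xi_3\equiv0$.
- The tessellation $\xi_4$ copies $\{x_1=a\}$. At safe points it equals $1_L$ if $\gamma\ge\delta$, and $1-1_L$ otherwise.
- The weights are within $\ell^1$-distance $1/n$ of
$$\big(1-2\delta,\ \min(\gamma,\delta),\ 2\delta-\max(\gamma,\delta),\ |\gamma-\delta|,\ 0,\dots\big).$$

By (A.1) and (A.2), $\Pi(\mathcal E)\ge e^{-Cm_n\log n}=e^{-C\tau_n}$.

Suppose that all the covariates are safe. On $\mathcal E$, the value $f(X_i)$ is within $1/n$ of

$$\tilde f_i=(1-2\delta)\xi_1(X_i)+\gamma1_L(X_i)+\delta\big(1-1_L(X_i)\big).$$

These numbers lie in $[\delta',1-\delta']$, where $\delta'=\min(\gamma,2\delta-\gamma)>0$. The likelihood of $f$ is thus at least $(1-1/(n\delta'))^n\ge c$ times the likelihood of $(\tilde f_i)$.

Bound the factor of each exceptional covariate below by $\delta'$. Then integrate out the colors of $\xi_1$, which are independent $\mathrm{Bernoulli}(\mu)$ variables given $\mathcal E$.

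A non-exceptional covariate in $L$ has its own cell. It contributes a Bernoulli factor with parameter $(1-2\delta)\mu+\gamma=\theta$, exactly as in $\bar p$. Each cell of $S_{j_0},\dots,S_{j^*}$ also contributes exactly its factor in $\bar p$. The remaining factors of $\bar p$ are at most one.

It follows that, outside covariate events with summable probabilities,

$$q(y)\ge c\,\Pi(\mathcal E)\,(\delta')^N\bar p(y)\ge e^{-C_1\tau_n}\bar p(y)\qquad\text{for every }y.\tag{A.3}$$

*Step 3: an upper bound for $q_\varepsilon$.* By Proposition 4.1 and (4.1), at least $\ell_j^d/2$ cells of $S_j$ have $G$-measure at least $cr2^{-j}\ge cr/n$. Fix $r$ so large that each of them contains at least $s$ covariates with probability at least $3/4$.

By the Chernoff bound, except with probability $e^{-c\ell_j^d}$, at least

$$B=\lceil\ell_j^d/4\rceil\ge A\tau_{2^j}/4\ge A\tau_n/16$$

cells contain $s$ or more covariates. Select $B$ such cells and $s$ covariates in each, by a fixed rule that depends only on the covariates.

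Given the covariates, the selected responses have the law $\bar P$ of Proposition 4.2. Regard the set $\mathcal A$ from that proposition as a condition on the full response vector. Then

$$\sum_{y\in\mathcal A}\bar p(y)\,\frac{q_\varepsilon(y)}{\bar p(y)}=Q\big(Y\in\mathcal A,\ \max_kw_k\le1-\varepsilon\big)\le2e^{-3\kappa^2B}.$$

By Markov's inequality, except with conditional probability $2e^{-2\kappa^2B}+2e^{-\kappa^2B}$,

$$q_\varepsilon(Y)\le e^{-2\kappa^2B}\bar p(Y)\le e^{-\kappa^2A\tau_n/8}\,\bar p(Y).\tag{A.4}$$

*Step 4: conclusion.* Choose $A=8(C_1+1)/\kappa^2$, and then choose $j_0$. Inequalities (A.3) and (A.4) give $q_\varepsilon(Y)/q(Y)\le e^{-\tau_n}$.

All the excluded events have summable probabilities under the joint law of $\sigma$ and the data. By the Borel–Cantelli lemma and Fubini's theorem, for almost every $\sigma$ this inequality holds for all large $n$, almost surely under $f_\sigma$.

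Finally, if $w_k>1-\varepsilon$, then $|f-\xi_k|<\varepsilon$ everywhere. So $f$ takes no value in $[\varepsilon,1-\varepsilon]$. When $\varepsilon<\theta<1-\varepsilon$, this implies

$$\|f-f_0\|_1\ge G(L)\big(\min(\theta,1-\theta)-\varepsilon\big)>0.\qquad\square$$

### Proof of Proposition 5.1

The function $x\mapsto e^{cx^d}$ is convex on $[0,\infty)$, so $Ee^{cV^d}\le Ee^{cH^d}$. Thus $\Pi(V>n^{1/d})\le Ce^{-cn}$. Proposition 3.1, with $m_n=n^{1/d}$, gives tests whose errors are at most $e^{-cn}$.

The proof that $R_n=o(n)$ uses only fixed finite arrangements. For these, (A.1) remains true with a constant depending on the arrangement, because every value of $H$ has positive probability. The proof of Theorem 3.1 now applies with $n$ in place of $\tau_n$. □

## Bibliography

Barron, A.R. (1998) Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. *Bayesian Statistics 6*, 27–52.

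Barron, A., Schervish, M.J., Wasserman, L. (1999) The consistency of posterior distributions in nonparametric problems. *The Annals of Statistics*, 27, 536–561.

Coram, M., Lalley, S.P. (2006) Consistency of Bayes estimators of a binary regression function. *The Annals of Statistics*, 34, 1233–1269.

Diaconis, P., Freedman, D.A. (1993) Nonparametric binary regression: a Bayesian approach. *The Annals of Statistics*, 21, 2108–2137.

Dubhashi, D., Ranjan, D. (1998) Balls and bins: a study in negative dependence. *Random Structures & Algorithms*, 13, 99–124.

Har-Peled, S., Jones, M. (2020) On separating points by lines. *Discrete & Computational Geometry*, 63, 705–730.

Joag-Dev, K., Proschan, F. (1983) Negative association of random variables with applications. *The Annals of Statistics*, 11, 286–295.

Paninski, L. (2008) A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54, 4750–4755.

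Schwartz, L. (1965) On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4, 10–26.

Sethuraman, J. (1994) A constructive definition of Dirichlet priors. *Statistica Sinica*, 4, 639–650.

Trippa, L. (2008) *Some extensions of the Polya urn scheme with Bayesian applications.* Thesis, L. Bocconi University, Milan.

Trippa, L., Muliere, P. (2009) Bayesian nonparametric binary regression via random tessellations. *Statistics & Probability Letters*, 79.
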